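# On the Similarity of Entire Matrix Functions to Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what a one-sided bound on the spectrum implies about an entire mapping $A:\mathbb{C}\to\mathbb{C}^{n\times n}$. Suppose that $A(\epsilon)$ is diagonalizable outside a discrete set, and let $d\ge0$ be an integer. We prove that the spectral abscissa of $A(\epsilon)$ is bounded above by a multiple of $|\epsilon|^d$ for large $|\epsilon|$ if and only if an entire similarity transformation takes $A$ to a matrix polynomial of degree at most $d$. In particular, linear growth of the abscissa forces such a mapping to be similar to a pencil.

Without diagonalizability the statement is false. We show that, once the form of the polynomial at infinity is specified, the exact obstruction is a finite system of linear inequalities in integer unknowns. The proof rests on a min-max formula for *partial indices*, expressed through *hyperinvariant subspaces*. As an application, we prescribe the characteristic polynomial of a matrix polynomial of given degree together with its Jordan forms at any finite number of points. Local linear conditions are necessary and sufficient when the characteristic polynomial has no repeated factor. They remain so in general if similarity classes are replaced by their closures.

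## 1 Introduction

Let $A$ be an $n$ by $n$ matrix whose elements are entire functions of a complex parameter $\epsilon$, with characteristic polynomial

$$P(\epsilon,\lambda)=\det(\lambda I-A(\epsilon))=\lambda^n+c_1(\epsilon)\lambda^{n-1}+\cdots+c_n(\epsilon). \tag{1}$$

Its *spectral abscissa* and *spectral radius* are

$$\alpha(\epsilon)=\max\{\mathrm{Re}\,\lambda:P(\epsilon,\lambda)=0\},\qquad \rho(\epsilon)=\max\{|\lambda|:P(\epsilon,\lambda)=0\}.$$

They measure stability in continuous and in discrete time. Neither changes when $A$ is replaced by $Y^{-1}AY$. If $Y$ is analytic and invertible on an open set, we call these two matrix functions *analytically similar* there.

Burke and Overton [5], using Newton diagrams and Arnold's local normal form [1], showed that a bound $\alpha(\epsilon)\le\alpha(0)+\delta\epsilon+o(\epsilon)$ along a sequence $\epsilon\downarrow0$ imposes trace conditions on $A'(0)$. We study a bound of the same kind for large $|\epsilon|$. Such a bound cannot limit the size of the elements of $A$, so the strongest conclusion available is a global normal form.

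Call $A$ *generically diagonalizable* if $A(\epsilon)$ is diagonalizable outside a discrete set. This holds, for instance, if the eigenvalues are distinct for one value of $\epsilon$. For such mappings we prove (Theorem 3) that

$$\alpha(\epsilon)\le\delta|\epsilon|\ \text{ for large }|\epsilon|\quad\Longrightarrow\quad A(\epsilon)=Y(\epsilon)\,\big(A(0)+\epsilon X_1\big)\,Y(\epsilon)^{-1},$$

with $X_1$ constant and $Y$ entire and invertible. The corresponding statement holds in every degree. The pencil therefore reproduces every Jordan form of $A$ and every bifurcation of its invariant subspaces.

Some hypothesis on the Jordan structure is needed. Compare

$$\begin{bmatrix}0&1\\ \epsilon^2&0\end{bmatrix}=\begin{bmatrix}1&0\\ \epsilon&1\end{bmatrix}\begin{bmatrix}\epsilon&1\\0&-\epsilon\end{bmatrix}\begin{bmatrix}1&0\\ \epsilon&1\end{bmatrix}^{-1}\qquad\text{and}\qquad\begin{bmatrix}0&\epsilon^2\\0&0\end{bmatrix}.$$

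The second mapping has $\alpha\equiv0$, but it has a double zero, which no nonzero pencil has. Theorem 2 identifies all obstructions of this kind, for arbitrary Jordan structure and a specified form at infinity. Theorems 4 and 5 treat the inverse problem of finding a matrix polynomial with given local behavior at many points.

The closest earlier work concerns the curve $P=0$. Dixon [8] represented plane curves by determinants of pencils. Beauville [3] described the matrix polynomials with a given smooth curve, and Beauville, Narasimhan and Ramanan [4] gave the underlying correspondence with sheaves for irreducible curves. Guralnick [11] showed that local analytic similarity implies global analytic similarity on a noncompact Riemann surface. For irreducible $P$, Theorems 3 and 4 can be extracted from these results, although we have not seen them stated. Izosimov [12] treats reducible nodal curves. Kerner and Vinnikov [13] characterize the sheaves of determinantal representations of arbitrary plane curves by the vanishing of cohomology.

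Our contribution is to decide when that vanishing can be achieved *without changing any local similarity class*, allowing arbitrary singularities, reducibility and repeated factors. We work throughout with matrix factorizations.

## 2 Growth of the Roots

Fix an integer $d\ge0$. Let $\mathcal P_d$ be the set of polynomials of the form (1) in which each $c_j$ is a polynomial of degree at most $jd$. As in the local analysis of [5], the first two coefficients turn a one-sided bound into a two-sided one.

**Lemma 1** *For a monic polynomial $P$ with entire coefficients, the following are equivalent.*

*(a) There are $\delta>0$ and radii $r_l\to\infty$ such that all roots satisfy $\mathrm{Re}\,\lambda\le\delta r_l^d$ when $|\epsilon|=r_l$.*

*(b) $P\in\mathcal P_d$.*

*(c) All roots are $O(|\epsilon|^d)$ as $\epsilon\to\infty$.*

**Proof** Assume (a). By the Borel–Carathéodory inequality, an entire function whose real part is at most a constant times $r_l^m$ on these circles is a polynomial of degree at most $m$. Hence $\sum\lambda_i$ is a polynomial of degree at most $d$. Together with (a), this gives $|\mathrm{Re}\,\lambda_i|=O(r_l^d)$ on the circles. Now

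$$\mathrm{Re}\sum\lambda_i^2=2\sum(\mathrm{Re}\,\lambda_i)^2-\sum|\lambda_i|^2,$$

so the entire function $\sum\lambda_i^2$ is a polynomial of degree at most $2d$. The same identity then gives $|\lambda_i|=O(r_l^d)$, and Cauchy's estimates give (b). The bound $|\lambda|\le2\max_j|c_j|^{1/j}$ shows that (b) implies (c), and (c) clearly implies (a). □

For $P\in\mathcal P_d$, write $P=\prod_q q^{e_q}$, where the factors $q$ are distinct, monic in $\lambda$, and irreducible in $\mathbb{C}[\epsilon,\lambda]$. By Lemma 1 their coefficients obey the same degree bounds. Let $F$ be the finite set of $\epsilon$ at which $\prod_q q$ has a multiple root. Each

$$\Sigma_q=\{(\epsilon,\lambda):\epsilon\notin F,\ q(\epsilon,\lambda)=0\}$$

is a connected Riemann surface and an unbranched cover of $\mathbb{C}\setminus F$.

## 3 Jordan Bases and Commuting Matrices

A *pattern* assigns to each $q$ a partition of $e_q$. A matrix function with characteristic polynomial $P$ has this pattern at $\epsilon\notin F$ if, for every $q$, the partition lists the Jordan block sizes at each root of $q(\epsilon,\cdot)$.

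An entire $A$ with $P\in\mathcal P_d$ has a single pattern outside a discrete set. Indeed, the rank of $(A(\epsilon)-\lambda I)^j$ is maximal outside a discrete subset of the connected surface $\Sigma_q$. The nullity of the entire matrix function

$$q(A)^j=q(\epsilon,A(\epsilon))^j$$

is the sum of the corresponding nullities over the roots of $q$. So the same pattern holds at exactly those $\epsilon\notin F$ where all the $q(A)^j$, $j\le n$, have maximal rank. We call these points *regular*. If $A$ is generically diagonalizable, on $\mathbb{C}$ or on a disk, then $\prod_q q(A)\equiv0$. In that case $A(\epsilon)$ is diagonalizable at every point outside $F$.

Given a pattern, consider the pairs $(q,k)$ in which $k$ is a block size belonging to $q$. Let $\mathcal W$ be the finite set of integer vectors $w=(w_{q,k})$ with

$$0\le w_{q,k}\le k,\qquad 0\le w_{q,k'}-w_{q,k}\le k'-k\quad(k<k').$$

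Its largest element, $w_{q,k}=k$, is denoted by $\bar w$. At a point where $A$ has the pattern, put

$$W_w(\epsilon)=\sum_{(q,k)}\Big(\ker q(A)^{w_{q,k}}\cap\mathrm{ran}\,q(A)^{k-w_{q,k}}\Big). \tag{2}$$

In any Jordan basis, this is the span of the first $w_{q,k}$ vectors, counting from the eigenvector, of every chain of length $k$ belonging to a root of $q$.

A subspace is *hyperinvariant* for a matrix if it is invariant under all matrices commuting with it. By a theorem of Fillmore, Herrero and Longstaff [9], the hyperinvariant subspaces of $A(\epsilon)$ are exactly the spans just described, except that the *type* $(w_{q,k})_k$ may be chosen separately at each root of $q$.

We use two standard facts about a noncompact Riemann surface [10, §§26, 30]. Every holomorphic vector bundle has a global frame, and every section of a quotient bundle lifts. For an invertible analytic matrix function $G$ on $\{|\epsilon|>R\}$, we write $\mathrm{wind}\,G$ for the winding number of $\det G$ along a positively oriented circle about the origin. We always take $R>0$.

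**Lemma 2** *Let $A$ be analytic on an open set $U\subset\mathbb{C}\setminus F$, with characteristic polynomial $P$ and the same pattern at every point.*

*(a) Any other such function with this pattern is analytically similar to $A$ on $U$.*

*(b) If $\epsilon_0\in U$, every matrix commuting with $A(\epsilon_0)$ is the value at $\epsilon_0$ of an analytic function on $U$ commuting with $A$.*

*(c) Let $U=\{|\epsilon|>R\}$. If $T$ is analytic and invertible on $U$ and commutes with $A$, there is an integer vector $x=(x_{q,k})$ with*

$$\mathrm{wind}\,(T|W_w)=\langle w,x\rangle\qquad(w\in\mathcal W).$$

*Every integer vector $x$ occurs.*

**Proof** Over the part of $\Sigma_q$ above $U$, the generalized eigenspaces form a holomorphic bundle. On it, $N=A(\epsilon)-\lambda I$ is nilpotent with powers of constant rank. Choose a frame of each bundle

$$E_k=\ker N^k/(\ker N^{k-1}+N\ker N^{k+1}),$$

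lift it to $\ker N^k$, and apply the powers of $N$. This gives a Jordan basis analytic in $(\epsilon,\lambda)$, in which $N$ is a constant matrix $J_q$. Mapping the bases for one function to those for the other proves (a).

A matrix commuting with $A(\epsilon_0)$ is represented, at each root of $q(\epsilon_0,\cdot)$, by a matrix commuting with $J_q$. Interpolating these matrices by Lagrange polynomials in $\lambda$ proves (b).

For (c), order the Jordan basis first by position in the chain and then by decreasing chain length. The map $T$ sends the $i$th vector of a chain of length $k$ into $\ker N^i\cap\mathrm{ran}\,N^{k-i}$. It is therefore block triangular. Its diagonal block for $(i,k)$ is the map $T_k$ induced on $E_k$, independently of $i$. Thus

$$\det(T|W_w)=\prod_{(q,k)}\Big(\prod_{q(\epsilon,\lambda)=0}\det T_k(\epsilon,\lambda)\Big)^{w_{q,k}},$$

and we let $x_{q,k}$ be the winding number of the inner product.

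Finally, a connected component of $\Sigma_q$ above $U$ has a coordinate $\tau$ with $\tau^e=\epsilon$, where $e$ is its number of sheets. On one component, multiply one chain of length $k$ by $\tau$, and leave all other chains fixed. The values of $\tau$ above $\epsilon$ have product $\pm\epsilon$, so this gives the unit vector $x$ at $(q,k)$. Products and inverses give all other integer vectors. □

## 4 Partial Indices

Let $G$ be analytic and invertible on $U=\{|\epsilon|>R\}$. Birkhoff's factorization theorem (see [6]) gives

$$G=Y_+\,\mathrm{Diag}(\epsilon^{\kappa_1},\ldots,\epsilon^{\kappa_n})\,Y_-, \tag{3}$$

where $Y_+$ is analytic and invertible on $\mathbb{C}$, and $Y_-$ is analytic and invertible on $U\cup\{\infty\}$. The integers $\kappa_i$ are the *partial indices*. Define

$$H(G)=\{f\text{ an entire column}:G^{-1}f=O(1/\epsilon)\},$$

$$H^*(G)=\{g\text{ an entire row}:gG=O(1/\epsilon)\},$$

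with the bounds taken as $\epsilon\to\infty$. From (3),

$$\dim H(G)=\sum_i\max(\kappa_i,0),\qquad \dim H(G)-\dim H^*(G)=\sum_i\kappa_i=\mathrm{wind}\,G. \tag{4}$$

The next lemma is a standard perturbation argument, in the form that we need.

**Lemma 3** *Let $S$ be an analytic matrix function on $U$. Then $\dim H(e^{sS}G)\le\dim H(G)$ for all small $s\in\mathbb{C}$. If equality holds for all small $s$, then*

$$\oint gSf\,d\epsilon=0\qquad\text{for all }f\in H(G),\ g\in H^*(G).$$

**Proof** Fix a circle in $U$ about the origin, and consider the vector functions on it with absolutely convergent Laurent series. Let $\Pi$ be the projection onto the nonnegative powers. On the range of $\Pi$, the Toeplitz operator

$$\mathcal T_s f=\Pi(G^{-1}e^{-sS}f)$$

is Fredholm, because its symbol is invertible [6]. It is analytic in $s$. If $\mathcal T_sf=0$, then $h=G^{-1}e^{-sS}f$ extends outside the circle and vanishes at infinity, and $e^{sS}Gh$ continues $f$ to an entire function. It follows that $\ker\mathcal T_s=H(e^{sS}G)$.

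For small $s$, a Schur complement identifies this kernel with that of a finite matrix $M(s):\ker\mathcal T_0\to\mathrm{coker}\,\mathcal T_0$. Here $M(0)=0$, and $M'(0)$ is induced by $\mathcal T_0'$. This proves the inequality. Equality forces $M\equiv0$, and hence $\mathcal T_0'f\in\mathrm{ran}\,\mathcal T_0$ for $f\in H(G)$.

For $g\in H^*(G)$, put $\ell(h)=\oint gGh\,d\epsilon$. This functional vanishes on $\ker\Pi$, where the integrand is $O(\epsilon^{-2})$. Therefore $\ell(\mathcal T_0u)=\oint gu\,d\epsilon=0$ for every $u$ in the range of $\Pi$. We conclude that $0=\ell(\mathcal T_0'f)=-\oint gSf\,d\epsilon$. □

Now let $A$ be entire. A *reduction at infinity* is an invertible analytic function $Z$ on some $U=\{|\epsilon|>R\}$ such that

$$B=Z^{-1}AZ=O(|\epsilon|^d). \tag{5}$$

No growth condition is placed on $Z$.

**Lemma 4** *A reduction at infinity exists if and only if $P\in\mathcal P_d$ and all but finitely many points are regular.*

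**Proof** If (5) holds, then $P\in\mathcal P_d$ by Lemma 1. Since $B$ is meromorphic at infinity, the ranks of the $q(B)^j$ are constant for large $|\epsilon|$. Hence only finitely many points fail to be regular.

Conversely, for each part $k$ of the partition belonging to $q$, put $m=k\deg_\lambda q$ and take $\epsilon^d$ times the companion matrix of $\epsilon^{-dm}q(\epsilon,\epsilon^d\lambda)^k$. The direct sum $B$ of these matrices is $O(|\epsilon|^d)$ and has the pattern of $A$ for large $|\epsilon|$. Apply Lemma 2(a). □

Fix a reduction $Z$, and enlarge $R$ so that all points of $U$ are regular. On a punctured neighborhood of any point of $\mathbb{C}$, formula (2) provides a basis of $W_w$ that is meromorphic at the point. By the local Smith form, this basis can be replaced by one that is analytic and independent at the point. So $W_w$ extends to a holomorphic subbundle over $\mathbb{C}$. In the same way, the subspaces (2) for $B$ extend over $U\cup\{\infty\}$.

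Choose frames $\Phi_w$ and $\Phi_w^\infty$ of these two bundles, and define $Z_w$ and $\nu_w(Z)$ by

$$Z\Phi_w^\infty=\Phi_wZ_w,\qquad \nu_w(Z)=\mathrm{wind}\,Z_w.$$

The integer $\nu_w(Z)$ does not depend on the frames. We have $\nu_0=0$ and $\nu_{\bar w}=\mathrm{wind}\,Z$. Multiplication by $\Phi_w$ identifies $H(Z_w)$ with the elements of $H(Z)$ that take their values in $W_w$. So (4) gives

$$\dim H(Z)\ge\dim H(Z_w)\ge\nu_w(Z). \tag{6}$$

If $T$ is as in Lemma 2(c), then $TZ$ is a reduction with the same $B$, and

$$\nu_w(TZ)=\nu_w(Z)+\langle w,x\rangle. \tag{7}$$

Let $\mathcal G$ be the group generated by the functions $e^S$, where $S$ is analytic on $U$ and commutes with $A$. Its elements leave every $\nu_w$ unchanged. Our key result says that (6) is the only constraint on how far they can lower $\dim H$.

Multiplication by commuting exponentials is familiar from integrable systems; see Segal and Wilson [16]. The formula below is analogous to Crawley-Boevey's formula for homomorphisms to a general representation of a quiver [7].

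**Theorem 1** *For every entire $A$ and every reduction at infinity $Z$,*

$$\min_{T\in\mathcal G}\dim H(TZ)=\max_{w\in\mathcal W}\nu_w(Z).$$

**Proof** By (6), the left side is at least the right side. Choose $T\in\mathcal G$ to minimize the nonnegative integer

$$\sum_{w\in\mathcal W}\dim H((TZ)_w),$$

and replace $Z$ by $TZ$. We show that $\dim H(Z)=\nu_w(Z)$ for some $w$.

Let $S$ be analytic on $U$ and commute with $A$. Write $S\Phi_w=\Phi_wS_w$, so that $(e^{sS}Z)_w=e^{sS_w}Z_w$. For small $s$, no term of the sum can increase, by Lemma 3, and the sum cannot decrease. Hence each term is constant, and the second part of Lemma 3 applies to every $Z_w$. Using $\epsilon^jS$ in place of $S$, for all integers $j$, we find that every Laurent coefficient of $gS_wh$ vanishes:

$$gS_wh\equiv0\qquad\big(w\in\mathcal W,\ h\in H(Z_w),\ g\in H^*(Z_w)\big). \tag{8}$$

We next choose $w$. Fix a factor $q$ and a type $u=(u_k)$. At a point $(\epsilon,\lambda)\in\Sigma_q$ with $\epsilon$ regular, consider the following condition: for every $f\in H(Z)$, the spectral projection of $f(\epsilon)$ at $\lambda$ lies in the hyperinvariant subspace of type $u$. This is an analytic condition on a connected surface. It therefore holds either everywhere or only on a countable set.

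Take $\epsilon_0\in U$ below none of these countable sets. The types that satisfy the condition at a root of $q(\epsilon_0,\cdot)$ are then exactly those that satisfy it everywhere. In particular, the smallest such type depends neither on the root nor on $\epsilon_0$. These smallest types form a vector $w\in\mathcal W$ with two properties:

1. Every $f\in H(Z)$ takes its values in $W_w$.
2. $W_w(\epsilon_0)$ is the smallest hyperinvariant subspace of $A(\epsilon_0)$ containing all $f(\epsilon_0)$, $f\in H(Z)$.

The first property gives $H(Z)=\Phi_wH(Z_w)$. By the second and Lemma 2(b), the vectors $S(\epsilon_0)f(\epsilon_0)$ span $W_w(\epsilon_0)$. Thus (8) gives $g(\epsilon_0)=0$ for every $g\in H^*(Z_w)$. Since $\epsilon_0$ is arbitrary outside a countable set, $H^*(Z_w)=0$. By (4),

$$\dim H(Z)=\dim H(Z_w)=\nu_w(Z).\qquad\square$$

We can now give the criterion for arbitrary Jordan structure.

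**Theorem 2** *Let $A$ be entire, let $Z$ be a reduction at infinity, and let $B=Z^{-1}AZ$. The following are equivalent.*

*(a) There is a matrix polynomial $X$ of degree at most $d$ with*

$$X=Y_+^{-1}AY_+\ \text{ on }\mathbb{C},\qquad X=Y_-BY_-^{-1}\ \text{ near }\infty, \tag{9}$$

*where $Y_+$ is entire and invertible, and $Y_-$ is analytic and invertible at $\infty$.*

*(b) There is an integer vector $x$ such that*

$$\nu_w(Z)+\langle w,x\rangle\le0\quad(w\in\mathcal W),\qquad\text{with equality for }w=\bar w. \tag{10}$$

**Proof** Assume (b). By Lemma 2(c) and (7), we may suppose that $x=0$. Theorem 1 gives $T\in\mathcal G$ with $H(TZ)=0$. The partial indices of $TZ$ are then nonpositive and have sum zero, so they all vanish. Hence $TZ=Y_+Y_-$, and $Y_+^{-1}AY_+=Y_-BY_-^{-1}$ on $U$. The left side is entire and the right side is $O(|\epsilon|^d)$. Liouville's theorem gives (a).

Assume (a), and enlarge $R$ if necessary. Then $T=Y_+Y_-Z^{-1}$ commutes with $A$, and all partial indices of $TZ$ vanish. Now (6) and (7) give (10). □

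Every matrix polynomial of degree at most $d$ that is analytically similar to $A$ on $\mathbb{C}$ arises in this way, with $B=X$. In general we do not give a formula for the most favorable $B$. The choice can be eliminated in the following example and in the whole of the next section.

**Example.** Suppose that $A^n\equiv0$ and $A^{n-1}\not\equiv0$. Then $\mathcal W=\{0,\ldots,n\}$, and $W_i=\ker A^i$ at regular points. In an entire basis adapted to these bundles, $A$ is strictly upper triangular. Let $z_i\le\infty$ be the number of zeros of its $i$th superdiagonal element, with multiplicity. We claim that $A$ is analytically similar on $\mathbb{C}$ to a matrix polynomial of degree at most $d$ if and only if there are integers $y_i\ge0$, with $y_0=y_n=0$, such that

$$z_i\le d+y_{i-1}-2y_i+y_{i+1},\qquad i=1,\ldots,n-1. \tag{11}$$

In adapted frames any reduction $Z$ is triangular. The superdiagonal of $AZ=ZB$ gives

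$$z_i=b_i-\nu_{i-1}+2\nu_i-\nu_{i+1},$$

where $b_i\le d$ is the winding number of the $i$th superdiagonal element of $B$. So (10) implies (11), with $y_i=-\nu_i-ix$.

Conversely, given (11), let $B$ have superdiagonal elements $\epsilon^{b_i}$, with $b_i=z_i-y_{i-1}+2y_i-y_{i+1}$, and zeros elsewhere. Lemma 2(a) supplies $Z$. The integer sequence $\nu_i+y_i$ starts at zero and has vanishing second differences, so it equals $-ix$ for an integer $x$. This is (10).

For $d=1$, the data $z=(0,2,0,0)$ satisfy (11) with $(y_1,\ldots,y_4)=(0,0,1,1)$. The data $z=(0,2,0)$ force $(y_1,y_2,y_3)=(\frac12,0,\frac12)$, so no pencil exists. Thus the integrality requirement matters.

## 5 The Spectral Abscissa and Radius

For generically diagonalizable mappings, the system (10) always has a solution.

**Theorem 3** *Let $A:\mathbb{C}\to\mathbb{C}^{n\times n}$ be entire and generically diagonalizable, and let $d\ge0$ be an integer. The following are equivalent.*

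*(a) There are $\delta>0$ and radii $r_l\to\infty$ with $\alpha(\epsilon)\le\delta r_l^d$ whenever $|\epsilon|=r_l$.*

*(b) $\rho(\epsilon)=O(|\epsilon|^d)$ as $\epsilon\to\infty$.*

*(c) There are constant matrices $X_1,\ldots,X_d$ and an entire invertible $Y$, with $Y(0)=I$, such that*

$$A(\epsilon)=Y(\epsilon)\,\big(A(0)+\epsilon X_1+\cdots+\epsilon^dX_d\big)\,Y(\epsilon)^{-1}.$$

**Proof** By Lemma 1, (a) and (b) are both equivalent to $P\in\mathcal P_d$. Clearly (c) implies (b). Assume that $P\in\mathcal P_d$. All points outside $F$ are regular, so Lemma 4 provides a reduction $Z$.

Number the irreducible factors $q_1,\ldots,q_p$. All block sizes equal one, so $\mathcal W$ may be identified with the collection of subsets $K$ of $\{1,\ldots,p\}$. Write $[j]=\{1,\ldots,j\}$. By Lemma 2(c) and (7), choosing $x_1,\ldots,x_p$ in turn, we may arrange that

$$\nu_{[j]}(Z)=0,\qquad j=0,\ldots,p.$$

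We claim that then $\nu_K(Z)\le0$ for all $K$. Let $j$ be the largest element of a nonempty $K$, and put $K'=K\setminus\{j\}$. Inclusion induces a map

$$W_K/W_{K'}\longrightarrow W_{[j]}/W_{[j-1]},$$

which is bijective at regular points. In frames it is an entire square matrix $M$. The corresponding map for $B$ is a square matrix $M^\infty$ analytic on $U\cup\{\infty\}$. Both are invertible on $U$, and the argument principle gives

$$\mathrm{wind}\,M\ge0\ge\mathrm{wind}\,M^\infty.$$

Let $Z'$ and $Z''$ be the maps induced by $Z$ on the first and second quotients. Block triangular forms show that

$$\mathrm{wind}\,Z'=\nu_K-\nu_{K'},\qquad \mathrm{wind}\,Z''=\nu_{[j]}-\nu_{[j-1]}=0.$$

Since $MZ'=Z''M^\infty$, we obtain $\nu_K\le\nu_{K'}$. The claim follows by induction on the size of $K$.

Thus (10) holds with $x=0$, and Theorem 2 gives $Y_+$. Take $Y=Y_+Y_+(0)^{-1}$. □

**Remark.** Both the complex field and the restriction on the number of parameters matter. The determinant is a quadratic form of rank four on $2$ by $2$ matrices, and it has signature $(2,2)$ on the real ones. Hence the companion matrix of $\lambda^2+\epsilon^2+1$ is not similar to a real pencil. Likewise, the companion matrix of $\lambda^2-\epsilon_1^2-\cdots-\epsilon_4^2$ is not similar to an affine function of four complex parameters. In both cases the spectral radius grows at most linearly.

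## 6 Prescribed Jordan Forms

Theorem 3 implies that generically diagonalizable local behavior can be chosen independently at different points, however many there are.

**Theorem 4** *Let $P\in\mathcal P_d$, and let $t_1,\ldots,t_m$ be distinct points. For each $i$, let $A_i$ be analytic and generically diagonalizable on a disk about $t_i$, with characteristic polynomial $P$. Then there is a matrix polynomial $X$ of degree at most $d$, with characteristic polynomial $P$, that is analytically similar to $A_i$ near $t_i$ for every $i$.*

**Proof** Let $C$ be the direct sum of $e_q$ copies of the companion matrix of each $q$. Shrink the disks so that they are disjoint and meet $F$ at most at their centers. By Lemma 2(a), $A_i=Z_i^{-1}CZ_i$ on the $i$th punctured disk.

The $Z_i$ are transition functions of a vector bundle on $\mathbb{C}$, and this bundle has a global frame. Hence $Z_i=YY_i$, where $Y$ is analytic and invertible on $\mathbb{C}\setminus\{t_1,\ldots,t_m\}$, and $Y_i$ is analytic and invertible on the $i$th disk. The function $Y^{-1}CY$ equals $Y_iA_iY_i^{-1}$ on the $i$th punctured disk, so it extends to an entire function. It is generically diagonalizable and has characteristic polynomial $P$. Apply Theorem 3. □

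If only the values at the $t_i$ are prescribed up to similarity, the local conditions become linear. For a constant matrix $M$, let $D_j(M)$ be the monic greatest common divisor of the $j$ by $j$ minors of $\lambda I-M$.

Conditions (12) below express the familiar bound on the Newton diagram imposed by a Jordan form [15]. The local companion construction in the proof is essentially that of Baraglia and Kamgarpour [2, §2.2]. Lee and Lee [14] use spectral curves to construct Higgs bundles with prescribed residue classes. Here the result is an actual matrix polynomial, and the curve may be reducible or have repeated components.

**Theorem 5** *Let $P\in\mathcal P_d$, let $t_1,\ldots,t_m$ be distinct points, and let $M_1,\ldots,M_m\in\mathbb{C}^{n\times n}$. Write $P=\sum_a(\epsilon-t_i)^ap_{ia}(\lambda)$. There is a matrix polynomial $X$ of degree at most $d$, with characteristic polynomial $P$ and with each $X(t_i)$ in the closure of the similarity class of $M_i$, if and only if*

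$$D_{n-a}(M_i)\ \text{ divides }\ p_{ia},\qquad 1\le i\le m,\quad 0\le a<n. \tag{12}$$

*If (12) holds and $P$ has no repeated factor, then $X$ can be chosen with each $X(t_i)$ similar to $M_i$.*

**Proof** Suppose that $X$ exists. Expanding the determinant shows that $p_{ia}$ is a linear combination of minors of $\lambda I-X(t_i)$ of order at least $n-a$. These minors are divisible by $D_{n-a}(M_i)$ on the similarity class of $M_i$, and hence on its closure. This proves necessity.

Conversely, assume (12) and fix $i$. The case $a=0$ says that $P(t_i,\cdot)$ is the characteristic polynomial of $M_i$. Let $\lambda_0$ be an eigenvalue of multiplicity $n_0$, with block sizes $k_1\ge k_2\ge\cdots$, padded by zeros. Put

$$s_a=k_1+\cdots+k_a,\qquad\eta=\epsilon-t_i,\qquad\mu=\lambda-\lambda_0.$$

The polynomial $D_{n-a}(M_i)$ vanishes at $\lambda_0$ to order $n_0-s_a$. So, as a convergent power series in $(\eta,\mu)$, $P$ lies in the ideal generated by the monomials $\eta^a\mu^{n_0-s_a}$, $a\ge0$. Its Weierstrass factor

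$$\mu^{n_0}+\beta_1(\eta)\mu^{n_0-1}+\cdots+\beta_{n_0}(\eta) \tag{13}$$

differs from it by a unit and lies in the same ideal. Hence $\eta^a$ divides $\beta_j$ whenever $s_{a-1}<j\le s_a$.

Form an $n_0$ by $n_0$ matrix as follows. Its $(1,j)$ element is $-\beta_j/\eta^{a-1}$ for $s_{a-1}<j\le s_a$. Its $(j+1,j)$ element is $\eta$ if $j$ is one of the $s_a$, and $1$ otherwise. All other elements are zero. For $\eta\ne0$ this matrix is diagonally similar to a companion matrix of (13). At $\eta=0$ it is nilpotent with block sizes $k_1,k_2,\ldots$. Adding $\lambda_0I$ and taking the direct sum over the eigenvalues, we obtain an analytic $A_i$ near $t_i$ with characteristic polynomial $P$ and with $A_i(t_i)$ similar to $M_i$.

If $P$ has no repeated factor, each $A_i$ is generically diagonalizable, and Theorem 4 finishes the proof.

In general, choose a maximal chain of $A_i$-invariant subspaces over the field of meromorphic germs at $t_i$. The analytic germs form a principal ideal domain, so there is a basis adapted to this chain that is analytic and independent at $t_i$. In this basis $A_i$ is block triangular, and each diagonal block has an irreducible characteristic polynomial over that field. The block diagonal part is therefore generically diagonalizable, with characteristic polynomial $P$. Its value at $t_i$ is a limit of diagonal similarity transforms of the block triangular matrix, so it lies in the closure of the class of $M_i$. Apply Theorem 4 to these block diagonal parts. □

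**Remark.** Closures cannot be omitted in general. For $P=\lambda^2$ and $d=1$, conditions (12) hold with $M_1=M_2=0$ and $M_3$ a nilpotent Jordan block of order two, but a pencil that vanishes twice is zero.

The number $m$ is unrestricted, although the values $X(t_i)$ satisfy linear relations as soon as $m>d+1$. For $m=d+2$ there is one such relation, and the problem is the additive Deligne–Simpson problem with a prescribed spectral curve and no irreducibility requirement. For every $m$, the characteristic polynomials attainable under the closure constraints form the affine set (12). Thus any optimization of $\alpha$ or $\rho$ over these matrix polynomials is equivalent to an optimization of roots over an affine family of scalar polynomials.
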